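\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\lb}{\mathbf{l}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}

\begin{document}

\title{Sorting the Amplitudes of Deep Sinusoidal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neuron in the first hidden layer of a \textit{sinusoidal} MLP is a harmonic sum whose amplitudes are products of Bessel functions. Novello showed that for small weights these amplitudes are \textit{sorted}: raising the order of a harmonic lowers its amplitude. We ask whether this order survives the composition of layers.

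We first prove that it survives \textit{in mean square} at every depth and width, with no bound on the weights. It suffices that the first hidden layer has independent symmetric unimodal weights and uniform biases. We then turn to individual networks with positive weights and no inner biases. With one input neuron, the even and the odd amplitudes are each sorted at every depth if the pre-activations stay below $\pi/2$, and this constant is optimal. At width one, the amplitudes are given exactly by a random walk whose length comes from a \textit{branching process}. With two or more input neurons, sorting fails from the second hidden layer on, however small the weights are. As applications, we show that the spectrum of the mean tangent kernel is strictly sorted at finite width, and we describe the networks with one input neuron as ripple-free filters of the square wave.
\end{abstract}
\maketitle

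\section{Introduction}

\textit{Sinusoidal MLPs} are a standard representation for images, surfaces, and other signals of few variables~\cite{sitzmann}. Much of their analysis rests on one fact: the hidden layers generate integer combinations of the input frequencies~\cite{yuce,novello,tuner}. This work studies how the amplitudes of these combinations compare with each other.

We write $y=\omega x+\varphi\in\T^n$, where $\T=\R/2\pi\Z$ and $\omega,\varphi\in\R^n$ are the input frequencies and phase shifts. A network with $L$ \textit{hidden layers}, of widths $n_1,\dots,n_L$, is given by
\begin{align}\label{e-network}
\mathbf{h}^0=\sin(y),\qquad \mathbf{h}^\ell=\sin\big(A^\ell\mathbf{h}^{\ell-1}+b^\ell\big),\qquad f=\ip{c}{\mathbf{h}^L}+d.
\end{align}
We regard these as functions of $y$, and a hat denotes Fourier coefficients on a torus. A \textit{neuron of depth $L$} is a coordinate $h=\sin(\theta+b)$ of $\mathbf{h}^L$. Here $\theta$ is a coordinate of $A^L\mathbf{h}^{L-1}$, which we call the \textit{modulation} of $h$. The \textit{amplitudes} $\alpha_\kk$ of $h$ are the Fourier coefficients of $e^{i\theta}$, so that
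\begin{align*}
h=\sum_{\kk\in\Z^n}|\alpha_\kk|\sin\big(\ip{\kk}{\omega x+\varphi}+b+\arg\alpha_\kk\big).
\end{align*}
As in~\cite{novello}, harmonics are indexed by $\kk$ even when two of the frequencies $\ip{\kk}{\omega}$ coincide. The symmetries $y_j\mapsto\pi-y_j$ show that $|\alpha_\kk|$ depends only on $|k_1|,\dots,|k_n|$. We write $\kk\prec\lb$ if $|k_j|\le|l_j|$ for all $j$, with at least one strict inequality. We write $\kk\prec_2\lb$ if in addition $\kk\equiv\lb\pmod 2$.

A neuron of depth one with weights $a_j$ has $\alpha_\kk=\prod_jJ_{k_j}(a_j)$, where the $J_k$ are the Bessel functions of the first kind. Novello~\cite[Theorem 3]{novello} deduced the following \textit{sorting} property, and used it to truncate the expansion and to choose input frequencies:
\begin{align}\label{e-shallow}
L=1,\quad 0<|a_j|\le1,\quad \kk\prec\lb\qquad\Longrightarrow\qquad|\alpha_\kk|>|\alpha_\lb|.
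\end{align}
The expansion has since been extended to deep networks~\cite{tuner}, and an approximate model for the power of the generated frequencies appears in~\cite{masks}. In a deep network, however, each amplitude is an infinite sum of Bessel products with varying signs, so \eqref{e-shallow} does not iterate. To our knowledge, it has not been asked whether the order itself survives depth. We give the following answers.
\begin{itemize}
\item In mean square over the initialization, the full order $\prec$ holds at all depths, widths, and weight scales (Sec~\ref{s-mean}). For an arbitrary fixed network, the order $\prec_2$ holds after averaging over the gains of the input neurons (Sec~\ref{s-gains}).
\item Individual networks with positive weights, no inner biases, and one input neuron are sorted for $\prec_2$ at every depth, up to the sharp threshold $\pi/2$ (Sec~\ref{s-one}). With $n\ge2$ and $L\ge2$, no smallness of the weights makes them sorted (Sec~\ref{s-two}).
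\item The spectrum of the mean neural tangent kernel is strictly sorted. This is an exact form of \textit{spectral bias} at finite width (Sec~\ref{s-training}).
\end{itemize}

\section{Deep sinusoidal neurons}\label{s-mean}

In this section, we show that averaging removes the restrictions on both depth and weight size in \eqref{e-shallow}. We call a real random variable \textit{unimodal} if it has an even density that is nonincreasing on $(0,\infty)$. An initialization of \eqref{e-network} is \textit{unimodal} if:
\begin{itemize}
\item the entries of $A^1$ are independent and unimodal;
\item $b^1$ is uniform on $\T^{n_1}$;
\item $A^1$, $b^1$, and the tuple of all later parameters are independent.
\end{itemize}
Centered uniform and Gaussian weights of any variance are allowed. The later parameters may be deterministic.

\begin{theorem}\label{t-mean}
Consider a network with a unimodal initialization. Let $F=e^{i(\theta+b)}$ for one of its neurons, or let $F=f$ with $c,d$ square integrable. Set $P_\kk=\E|\widehat F(\kk)|^2$. Unless $F$ is almost surely constant in $y$,
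\begin{align*}
P_\kk>P_\lb>0\qquad\text{whenever}\quad\kk\prec\lb.
\end{align*}
Moreover, $P$ is a nonnegative linear combination of the indicator functions of the boxes $\{\kk:|k_j|\le B_j\text{ for all }j\}$, $B\in\N^n$.
\end{theorem}

For a neuron we have $P_\kk=\E|\alpha_\kk|^2$. Before the proof, let us see why no bound on the weights is needed. The inequality $J_k(t)^2>J_{k+1}(t)^2$ fails for many large $t$, but its integrated form always holds. For $k\ge0$, the functions $u=J_k$ and $v=J_{k+1}$ satisfy~\cite[9.1.27]{abramowitz}
\begin{align}\label{e-recurrence}
u'=\frac kt\,u-v,\qquad v'=u-\frac{k+1}{t}\,v.
\end{align}
Hence $\big(t(u^2+v^2)\big)'=(2k+1)(u^2-v^2)$, which gives the classical integral
\begin{align}\label{e-lommel}
\int_0^R\big(J_k^2-J_{k+1}^2\big)\,dt=\frac{R}{2k+1}\big(J_k(R)^2+J_{k+1}(R)^2\big)>0,\qquad R>0.
\end{align}
The inequality is strict because a nonzero solution $(u,v)$ of the linear system \eqref{e-recurrence} does not vanish at any $R>0$.

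\begin{proof}[Proof of Theorem~\ref{t-mean}]
We use two classical facts~\cite[Chapter 1]{unimodal}. A unimodal law is a mixture of uniform laws on intervals $[-R,R]$ with $R>0$ (Khinchin). A sum of independent unimodal variables is unimodal (Wintner).

We can write $F(y)=\Phi(A^1\sin y+b^1)$, where $\Phi$ is a smooth function on $\T^{n_1}$ that depends only on the later parameters. Let $w_1,\dots,w_n$ be the columns of $A^1$. Expanding $\Phi$ in its Fourier series and using $e^{it\sin y}=\sum_kJ_k(t)e^{iky}$, we obtain
\begin{align}\label{e-coefficient}
\widehat F(\kk)=\sum_{\mm\in\Z^{n_1}}\widehat\Phi(\mm)\,e^{i\ip{\mm}{b^1}}\prod_{j=1}^nJ_{k_j}\big(\ip{\mm}{w_j}\big).
\end{align}
Parseval's identity in $b^1$, followed by independence, gives
\begin{align}\label{e-power}
P_\kk=\sum_{\mm}\E|\widehat\Phi(\mm)|^2\prod_{j=1}^np_{\mm,j}(k_j),\qquad p_{\mm,j}(k)=\E\,J_k\big(\ip{\mm}{w_j}\big)^2.
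\end{align}
For $\mm=0$, the sequence $p_{\mm,j}$ is the indicator of $k=0$. For $\mm\ne0$, the variable $\ip{\mm}{w_j}$ is unimodal. Since $J_k(t)^2$ is even in $t$ and in $k$, Equation~\eqref{e-lommel} shows that $p_{\mm,j}(k)$ is then strictly decreasing in $|k|$, and hence positive. Some $\mm\ne0$ has $\E|\widehat\Phi(\mm)|^2>0$, since otherwise $F$ is almost surely constant. This proves the inequalities.

Finally, $p_{\mm,j}(k)=\sum_{B\ge|k|}\big(p_{\mm,j}(B)-p_{\mm,j}(B+1)\big)$. Substituting this in \eqref{e-power} gives the decomposition into boxes.
\end{proof}

The proof uses no structure of $\Phi$ beyond smoothness and integrability. Thus the later layers may have skip connections or other smooth activations.

\subsection{Averaging over the input gains}\label{s-gains}

We now take any fixed network, for instance a trained one, and multiply its $j$-th input neuron by a \textit{gain} $g_j\in[0,1]$. Averaging over these $n$ numbers already sorts each parity class.

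\begin{theorem}\label{t-gains}
Let $\Phi:[-1,1]^n\to\mathbb{C}$ be continuous, and set
$$F_g(y)=\Phi(g_1\sin y_1,\dots,g_n\sin y_n),\qquad Q_\kk=\int_{[0,1]^n}|\widehat{F_g}(\kk)|^2\,dg.$$
Then $Q_\kk\ge Q_\lb$ whenever $\kk\prec_2\lb$.
\end{theorem}

\begin{proof}
It suffices to treat $\kk\in\N^n$ and $\lb=\kk+2e_1$. Fix $g_2,\dots,g_n$ and take the $(k_2,\dots,k_n)$-th Fourier coefficient in $y_2,\dots,y_n$. This reduces the problem to $n=1$. After translating $y$ by $\pi/2$, we must compare
$$u(g)=\frac1{2\pi}\int_\T\Phi(g\cos y)\cos(ky)\,dy$$
with the same integral $v(g)$ for $k+2$. Let $\Psi'=\Phi$. We use $\cos ky-\cos(k+2)y=2\sin y\,\sin(k+1)y$ and integrate by parts:
$$g\,(u-v)=\frac{k+1}{\pi}\int_\T\Psi(g\cos y)\cos\big((k+1)y\big)\,dy.$$
Differentiating in $g$ gives $\big(g(u-v)\big)'=(k+1)(u+v)$. Multiplying by $2\,\overline{(u-v)}$ and taking real parts, we get for $g>0$
$$2(k+1)\big(|u|^2-|v|^2\big)=\big(g|u-v|^2\big)'+|u-v|^2.$$
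The integral of the right side over $(0,1]$ is nonnegative.
\end{proof}

The functions $u$ and $v$ are known in communication theory as Chebyshev transforms of $\Phi$~\cite{blachman}.

For fixed biases, the parity condition cannot be dropped. Take $\theta=a\sin(\sin y)$ and let $a\to0$. Then $\alpha_3=aJ_3(1)+O(a^3)$ while $\alpha_2=O(a^2)$, and the same orders of magnitude hold after averaging over the gain. So $\prec_2$ is the order to ask for in an individual deep network.

\section{Sorting individual networks}

In this section there is no averaging. Some hypothesis is then needed, because a difference of two neurons can cancel any prescribed harmonic. We exclude such differences by taking nonnegative weights and no inner biases. The answer turns out to depend on the number of input neurons.

\subsection{One input neuron}\label{s-one}

Let $n=1$. We call a neuron of depth $L$ \textit{monotone} if:
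\begin{itemize}
\item all hidden weights are nonnegative, and $b^1,\dots,b^{L-1}$ vanish;
\item its modulation, and those of all earlier layers, are at most $\pi/2$ at $y=\pi/2$.
\end{itemize}
The second condition holds if every row of every hidden matrix has sum at most $\pi/2$. The widths are arbitrary.

\begin{theorem}\label{t-monotone}
The amplitudes of a monotone neuron of any depth, with $\theta\not\equiv0$, satisfy
\begin{align}\label{e-monotone}
\alpha_0>\alpha_2>\alpha_4>\dots>0\qquad\text{and}\qquad\alpha_1>3\alpha_3>5\alpha_5>\dots>0.
\end{align}
The constant $\pi/2$ is optimal. For every $W>\pi/2$, some network of width one, with no biases and weights in $(0,W)$, has $\alpha_0=0$ and $\alpha_k\ne0$ for an even $k$.
\end{theorem}

The number $\pi/2$ appears in~\cite[Section 2.2]{novello} as a sufficient bound for $|J_1|>|J_2|>\cdots$. Theorem~\ref{t-monotone} shows that it becomes the exact threshold for \eqref{e-monotone} when all depths are considered together.

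The induction carries a property stronger than \eqref{e-monotone}: nonnegativity of the coefficients in powers of $\cos y$. Series of this kind are Schoenberg's positive definite functions on the Hilbert sphere~\cite{schoenberg}. To see why they are sorted, let $S_m$ be the simple random walk on $\Z$. Then
\begin{align}\label{e-walk}
\cos^my=\sum_k\P(S_m=k)e^{iky},\qquad\P(S_m=k)\ge\P(S_m=k+2)\quad(k\ge0).
\end{align}
The inequality is strict when $m\ge k$ and $m\equiv k\pmod2$.

\begin{proof}[Proof of Theorem~\ref{t-monotone}]
Let $\mathcal A$ be the set of functions $\sum_{m\ge0}p_m\cos^{2m}y$ with $p_m\ge0$ and $\sum p_m<\infty$. It is closed under sums and products. Define the convex cone
$$\mathcal C=\big\{\theta:\ \theta(0)=0,\ \ \theta'\in\cos y\cdot\mathcal A\big\}.$$
It contains $\sin y$. Its elements are odd and satisfy $\theta(y+\pi)=-\theta(y)$. We claim that
\begin{align}\label{e-claim}
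\theta\in\mathcal C,\quad M:=\theta(\pi/2)\le\pi/2\qquad\Longrightarrow\qquad\cos\theta\in\mathcal A,\quad\sin\theta\in\mathcal C.
\end{align}

The integrals $I_m(y)=\int_0^y\cos^{2m+1}s\,ds$ satisfy $I_0=\sin y$ and
$$(2m+1)I_m=\sin y\,\cos^{2m}y+2m\,I_{m-1}.$$
So $I_m$ is $\sin y$ times a polynomial in $\cos^2y$ with nonnegative coefficients. Since $\theta$ is a nonnegative combination of the $I_m$, for $0<y\le\pi/2$ we have
$$2\theta\theta'=\sin y\sum_{j\ge0}r_j\cos^{2j+1}y,\qquad r_j\ge0.$$
Integrating term by term from $y$ to $\pi/2$ gives
\begin{align}\label{e-square}
M^2-\theta^2=\sum_{j\ge0}\frac{r_j}{2j+2}\cos^{2j+2}y.
\end{align}
Letting $y\to0$ shows that the coefficients sum to $M^2$. Both sides are even and $\pi$-periodic, so \eqref{e-square} holds for all $y$, and $M^2-\theta^2\in\mathcal A$.

Next, put $z_j=(j-\frac12)\pi$. Euler's product for the cosine gives
\begin{align}\label{e-euler}
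\cos\sqrt{M^2-t}=\prod_{j\ge1}\frac{(z_j^2-M^2)+t}{z_j^2},
\end{align}
locally uniformly in $t\in\mathbb{C}$. Since $M\le z_1$, this entire function has nonnegative Taylor coefficients. Infinitely many are positive, because it is not a polynomial. Substituting \eqref{e-square} for $t$ shows that $\cos\theta\in\mathcal A$. It also shows that arbitrarily high powers of $\cos y$ occur if $\theta\not\equiv0$. Finally, $(\sin\theta)'=\theta'\cos\theta\in\cos y\cdot\mathcal A$. This proves \eqref{e-claim}.

By induction on the layers, the modulation $\theta$ of a monotone neuron lies in $\mathcal C$, and \eqref{e-claim} applies to it. Normalizing at $y=0$, we find unbounded random variables $N\in2\N$ and $T\in2\N+1$ such that
$$\cos\theta=\E\cos^Ny,\qquad(\sin\theta)'=\theta'(0)\,\E\cos^Ty,\qquad\theta'(0)>0.$$
The even harmonics of $e^{i\theta}$ sum to $\cos\theta$ and the odd ones to $i\sin\theta$. Taking $N$ and $T$ independent of the walk, we obtain
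\begin{align}\label{e-probability}
\alpha_k=\P(S_N=k)\quad(k\text{ even}),\qquad k\,\alpha_k=\theta'(0)\,\P(S_T=k)\quad(k\text{ odd}).
\end{align}
Now \eqref{e-monotone} follows from \eqref{e-walk}.

For optimality, take width one, let the first $L-1$ weights equal $\pi/2$, and call the last weight $a$. Since $t<\sin(\pi t/2)<1$ on $(0,1)$, we have $\mathbf{h}^{L-1}\to\sgn(\sin y)$ pointwise as $L\to\infty$. Hence $\alpha_0\to\cos a$. Fix $a_*$ with $\pi/2<a_*<\min(W,\pi)$, and choose $L$ so that $\alpha_0<0$ at $a=a_*$. At $a=\pi/2$ we have $\alpha_0>0$, so $\alpha_0=0$ for some intermediate $a$. The even amplitudes sum to $\cos\theta(0)=1$, so one of them is nonzero.
\end{proof}

At width one, the variables $N$ and $T$ can be identified. For $0<a\le\pi/2$, Equation~\eqref{e-euler} shows that
$$G_a(z)=\cos\big(a\sqrt{1-z^2}\big)$$
is a probability generating function. Its mean is $a^2$.

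\begin{corollary}\label{c-branching}
Consider the network of width one with weights $a_1,\dots,a_L\in(0,\pi/2]$ and no biases. Run a branching process from one ancestor in generation $0$, in which generation $j$ reproduces according to $G_{a_{L-j}}$. Let $N$ be the size of generation $L$. Let $T$ be its size when one immigrant joins each of the generations $1,\dots,L$. Then the amplitudes are given by \eqref{e-probability}, with $\theta'(0)=a_1\cdots a_L$.
\end{corollary}

\begin{proof}
Put $\theta_0=y$ and $\theta_\ell=a_\ell\sin\theta_{\ell-1}$. Then $\cos\theta_\ell=G_{a_\ell}\circ\dots\circ G_{a_1}(\cos y)$. This is the generating function, evaluated at $\cos y$, of the number of generation-$L$ descendants of an individual of generation $L-\ell$. The chain rule gives $(\sin\theta_L)'=a_1\cdots a_L\prod_{\ell=0}^L\cos\theta_\ell$, and the product corresponds to a sum of independent families.
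\end{proof}

Liang and Tran-Bach~\cite{liang} related branching processes to the kernels of infinitely wide Gaussian networks. In Corollary~\ref{c-branching} the network is deterministic and has width one, and the process describes the function itself.

\subsection{Several input neurons}\label{s-two}

Since \eqref{e-shallow} holds for every $n$, one might expect Theorem~\ref{t-monotone} to extend to $n\ge2$ for small enough weights. The next result rules this out. We write $\kk=(k_1,\kk')$.

\begin{theorem}\label{t-mixing}
Let $n\ge2$ and $L\ge2$. Suppose that all hidden weights are positive, that $b^1,\dots,b^{L-1}$ vanish, and that no entry of the first column of $A^1$ lies in $\pi\Z$. Then, for each neuron of depth $L$ and each $K\ge1$, there are infinitely many $\kk$ with
\begin{align}\label{e-violation}
|\alpha_\kk|>K\big(|\alpha_{(0,\kk')}|+|\alpha_{(1,\kk')}|\big).
\end{align}
\end{theorem}

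Such a $\kk$ has $|k_1|\ge2$, so the order $\prec_2$ is violated by arbitrarily large factors. The idea is to move $y_2,\dots,y_n$ into the complex domain, where $e^{i\theta}$ is very large, and to show that the harmonics with $k_1\in\{0,1\}$ are far too small to account for this growth.

\begin{proof}
Let $F=e^{i\theta}$, an entire function of $y$. Let $\Theta$ be obtained from $\theta$ by replacing every $\sin$ by $\sinh$. It is increasing in each variable on $[0,\infty)^n$. From $\sin(-iz)=-i\sinh z$ and
\begin{align}\label{e-imaginary}
|\Im\sin z|=|\cos\Re z|\,\sinh|\Im z|
\end{align}
we get, for $t\in\R^n$ and $y\in\mathbb{C}^n$,
\begin{align}\label{e-growth}
\sum_\kk\alpha_\kk e^{\ip{\kk}{t}}=F(-it)=e^{\Theta(t)},\qquad|F(y)|\le e^{\Theta(|\Im y_1|,\dots,|\Im y_n|)}.
\end{align}
We also have
\begin{align}\label{e-shift}
\alpha_\kk e^{\ip{\kk}{t}}=\frac1{(2\pi)^n}\int_{\T^n}F(s-it)\,e^{-i\ip{\kk}{s}}\,ds.
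\end{align}
Take $t=(0,r,\dots,r)$ with $r$ large, and put $X=\Theta(t)$. Below, $C$ and $\gamma$ denote positive constants that are independent of $r$ and $\kk$ and may change from line to line. Since $L\ge2$, we have $X\ge\exp(\gamma e^r)$.

\smallskip
\textit{Step 1: the harmonics with $k_1\in\{0,1\}$.} We show that they satisfy
\begin{align}\label{e-small}
|\alpha_\kk|e^{\ip{\kk}{t}}\le Ce^{X-\sqrt X}.
\end{align}
Write $A^1=(w_{pj})$. Let $z_p(y)=\sum_jw_{pj}\sin y_j$ and $Z_p=\sinh r\sum_{j\ge2}w_{pj}$. Suppose that a point $y\in\mathbb{C}^n$ satisfies
\begin{align}\label{e-loss}
|\Im\sin z_p(y)|\le(1-\gamma e^{-r})\sinh Z_p\qquad\text{for all }p.
\end{align}
We have $\sinh(\rho u)\le\rho\sinh u$ for $0\le\rho\le1$ and $u\ge0$. By \eqref{e-imaginary}, the factor $1-\gamma e^{-r}$ therefore passes through the remaining layers. Hence $|\Im\theta(y)|\le(1-\gamma e^{-r})X$, and so $|F(y)|\le e^{X-\sqrt X}$.

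Now fix $s'=(s_2,\dots,s_n)$ in \eqref{e-shift}, so that $y_j=s_j-ir$ for $j\ge2$. It suffices to move the integral over $y_1$ to a contour of bounded length and height on which \eqref{e-loss} holds. We use a small constant $\eta>0$ and the inequality $\sinh(Z-u)\le e^{-u}\sinh Z$ for $0\le u\le Z$.

Suppose first that $s'$ has $\ell^\infty$-distance at least $\eta e^{-r}$ in $\T^{n-1}$ from both $(0,\dots,0)$ and $(\pi,\dots,\pi)$. For real $y_1$,
$$|\Im z_p|=\sinh r\,\Big|\sum_{j\ge2}w_{pj}\cos s_j\Big|\le Z_p-\gamma e^{-r}.$$
So \eqref{e-loss} holds on the real contour.

Otherwise, all $\cos s_j$ with $j\ge2$ have the same sign $\varepsilon$, and $|\sin s_j|\cosh r\le\eta$. We take the contour $y_1=s_1+i\varepsilon\cos s_1$, $s_1\in\T$. For large $r$, on this contour,
$$|\Im z_p|=\sinh r\sum_{j\ge2}w_{pj}|\cos s_j|-w_{p1}\cos s_1\sinh(\cos s_1)\le Z_p-w_{p1}\cos^2s_1.$$
This gives \eqref{e-loss} where $|\cos s_1|\ge\eta$. Where $|\cos s_1|<\eta$, we have
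$$\Re z_p=w_{p1}\sin s_1\cosh(\cos s_1)+\cosh r\sum_{j\ge2}w_{pj}\sin s_j=\pm w_{p1}+O(\eta).$$
Since $w_{p1}\notin\pi\Z$, we can fix $\eta$ so that $|\cos\Re z_p|\le1-\gamma$ there. Then \eqref{e-imaginary} gives \eqref{e-loss} again. This proves \eqref{e-small}.

\smallskip
\textit{Step 2: a tail bound.} All weights are positive and $\sinh u\ge u$, so on $[0,\infty)^n$ each $\sinh$ occurring in $\Theta$ is at most $C\Theta$. The chain rule then gives $|\nabla\Theta|\le C(1+\Theta)^L$. Hence $\Theta\big(t+(\delta,\dots,\delta)\big)\le X+1$ for $\delta=\gamma X^{-L}$. We apply \eqref{e-shift} with $t_j+\delta\sgn k_j$ in place of $t_j$ and use \eqref{e-growth}. For every $\kk$, this yields
\begin{align}\label{e-tail}
|\alpha_\kk|e^{\ip{\kk}{t}}\le e^{X+1-\delta|\kk|_1}.
\end{align}

\smallskip
\textit{Step 3: conclusion.} Suppose that \eqref{e-violation} holds for only finitely many $\kk$. These contribute at most $e^{Cr}$ to the sum in \eqref{e-growth}. Since $t_1=0$, every other $\kk$ satisfies \eqref{e-small} with a larger constant. Taking the geometric mean of \eqref{e-small} and \eqref{e-tail} and summing, we get
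$$e^X\le e^{Cr}+Ce^{X-\sqrt X/2}\sum_\kk e^{-\delta|\kk|_1/2}\le e^{Cr}+CX^{nL}e^{X-\sqrt X/2}.$$
This is false for large $r$.
\end{proof}

Theorems~\ref{t-gains} and~\ref{t-mixing} can apply to the same network. If the weights above lie in $(0,\pi)$, every choice of gains in $(0,1]^n$ gives an unsorted neuron, yet the mean square over the gains is sorted for $\prec_2$.

\section{Applications}

\subsection{Spectral bias at finite width}\label{s-training}

Networks tend to fit low frequencies first~\cite{rahaman}. In~\cite{novello} this was attributed to the decay of an upper bound for the amplitudes. Here we sort the quantities that enter gradient descent. We freeze $\omega$ and $\varphi$, let $\xi$ run over all the other scalar parameters, and define
$$\lambda_\kk=\sum_\xi\E\,\big|\partial_\xi\widehat f(\kk)\big|^2.$$
If $\varphi$ is uniform on $\T^n$ and independent of the rest, the mean \textit{neural tangent kernel}~\cite{jacot} at initialization is
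$$\E\sum_\xi\partial_\xi f(\omega x+\varphi)\,\partial_\xi f(\omega x'+\varphi)=\sum_\kk\lambda_\kk\,e^{i\ip{\kk}{\omega}(x-x')}.$$
For rationally independent $\omega_j$, the $\lambda_\kk$ are its eigenvalues with respect to the mean value on $\R$.

\begin{theorem}\label{t-kernel}
Consider a network of any depth and widths with a unimodal initialization. Suppose that the later parameters have finite moments of all orders and that $f$ is not almost surely constant in $y$. Then $\lambda_\kk>\lambda_\lb>0$ whenever $\kk\prec\lb$.
\end{theorem}

\begin{proof}
Write $f=\Phi(A^1\sin y+b^1)$. If $\xi$ is a later parameter, then $\partial_\xi f$ has the same form, with $\partial_\xi\Phi$ in place of $\Phi$. By \eqref{e-power}, its contribution is nonincreasing in each $|k_j|$.

For $b^1$ and $A^1$, we differentiate \eqref{e-coefficient} and apply Parseval's identity in $b^1$. With $q_{\mm,j}(k)=\E\,J_k'(\ip{\mm}{w_j})^2$, their total contribution is
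$$\sum_\mm|\mm|_2^2\;\E|\widehat\Phi(\mm)|^2\Big[\prod_jp_{\mm,j}(k_j)+\sum_jq_{\mm,j}(k_j)\prod_{i\ne j}p_{\mm,i}(k_i)\Big].$$
All these quantities are finite, since $\nabla\Phi$ and $\partial_\xi\Phi$ are bounded by polynomials in the later parameters. Fix $\mm\ne0$. As a function of one index $k_j$, the bracket is a positive multiple of $p_{\mm,j}+q_{\mm,j}$ plus a nonnegative multiple of $p_{\mm,j}$. So it remains to show that $p_{\mm,j}+q_{\mm,j}$ is strictly decreasing on $\N$.

With $u=J_k$ and $v=J_{k+1}$, Equation~\eqref{e-recurrence} gives
$$\big(u^2+u'^2\big)-\big(v^2+v'^2\big)=k^2\,\frac{u^2-v^2}{t^2}+\Big(\frac{v^2}{t}\Big)'+\frac{2v^2}{t^2}.$$
We integrate over $[0,R]$. The second term contributes $v(R)^2/R\ge0$, and the third contributes a positive number. The first term vanishes for $k=0$. For $k\ge1$, let $H(R)$ be the integral in \eqref{e-lommel}, which is positive and is $O(R^3)$ at $0$. Then
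$$\int_0^R\frac{u^2-v^2}{t^2}\,dt=\frac{H(R)}{R^2}+2\int_0^R\frac{H(t)}{t^3}\,dt>0.$$
Since the law of $\ip{\mm}{w_j}$ is a mixture of centered uniform laws, the result follows.
\end{proof}

The terms of $A^1$ and $b^1$ have to be treated together, since $q_{\mm,j}(0)<q_{\mm,j}(1)$ for small weights.

The closest result we know is the weak simplicity bias of Yang and Salman~\cite[Theorem 4.1]{yang}. It orders the even and the odd eigenvalues separately, and not strictly, for infinitely wide networks on the Boolean cube. For sinusoidal networks of infinite width, Belbute-Peres and Kolter~\cite{belbute} showed that the kernel is approximately a low-pass filter. Theorem~\ref{t-kernel} is exact at every finite width, allows non-Gaussian weights, and compares harmonics of different parities. It concerns the kernel at initialization only.

\subsection{Initialization and truncation}

Theorems~\ref{t-mean} and~\ref{t-kernel} apply to the uniform weights of~\cite{sitzmann}, provided that $b^1$ is drawn from a full period. This differs from the smaller bias ranges of common implementations. Under such an initialization, a set of indices that retains the most mean power for its size is closed downward for $\prec$. This justifies discarding high orders first, at any depth.

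Sorting also bounds the amplitudes. We have $\sum_\kk|\alpha_\kk|^2=1$, and each index in the centered box with corner $\kk$ carries at least as much mean power as $\kk$. Therefore
$$\E|\alpha_\kk|^2\le\prod_{j=1}^n\frac1{2|k_j|+1},$$
whatever the depth, the widths, and the size of the weights.

\subsection{Periodic networks and the square wave}

In~\cite[Section 4.3]{novello}, a periodic network fitted to a square wave shows much less ringing than a truncated Fourier series. For monotone networks, there is an exact statement of this kind. Let $f\not\equiv0$ be a nonnegative combination of monotone neurons with zero biases. Then $f\in\mathcal C$, so $\kappa=f'/\big(2f(\pi/2)\big)$ is an even probability density on $[-\pi/2,\pi/2]$. The function $f/f(\pi/2)$ is the convolution of $\kappa$ with $\sgn(\sin y)$. Writing $\sigma_k=\int\kappa(y)\cos(ky)\,dy$, Theorem~\ref{t-monotone} gives
$$f(y)=f(\pi/2)\,\frac4\pi\sum_{k\ge1\text{ odd}}\frac{\sigma_k}{k}\sin(ky),\qquad1>\sigma_1>\sigma_3>\dots>0.$$
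Thus $f$ is a filtered square wave with no overshoot in space and no ripple in frequency. At width one with constant weight $a\le\pi/2$, Corollary~\ref{c-branching} shows that $\sigma_k$ is proportional to $\P(S_T=k)$. The mean square bandwidth of the filter is therefore
$$\frac{\sum k^2\sigma_k}{\sum\sigma_k}=\E\,T=1+a^2+\dots+a^{2L}.$$

The experiment in~\cite{novello} uses the first five odd input frequencies, and our proof extends to such inputs. The functions $I_0,\dots,I_{n-1}$ form a basis of the span of $\sin y,\sin3y,\dots,\sin(2n-1)y$. So the rows of $A^1$ whose modulations lie in $\mathcal C$ form a cone with nonempty interior. For such rows, under the remaining monotonicity conditions, \eqref{e-claim} again yields \eqref{e-monotone}, now for the Fourier coefficients in the single variable $y$. We do not claim that training selects this cone.

\end{document}
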